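# Exact Risk Rates of Targeted and One-step Estimators under Power-law Weak Positivity for Time-to-event Outcomes with Competing Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Within a patient subgroup, some subjects may have little chance of receiving a treatment or of remaining under observation. Targeted maximum likelihood estimation (TMLE) is widely believed to handle this better than the one-step estimator, mainly on the evidence of simulations. We prove such an advantage for the subgroup average treatment effect on a cumulative incidence function. We consider TMLE along the universal least favorable submodel, with initial fits from an independent sample and with true and fitted hazards bounded away from zero and infinity. If the weights have small uniform relative error, the TMLE lies between the truth and the mean of its initial plug-in, up to a product remainder and noise with an exponential tail. Suppose also that the probability of observation has a power-law lower tail of index $\gamma\in(0,1)$ and that the remainder is at most $n^{-\gamma/(1+\gamma)}$. Then the mean squared error of TMLE has exact order $n^{-2\gamma/(1+\gamma)}+n^{-\gamma}|b|^{1-\gamma}$, where $b$ is the bias of the plug-in. The one-step estimator has order $n^{-\gamma}$ for every such initial fit, even when restricted to the parameter space. So does a TMLE that puts the weights in the loss, which shows that the substitution property does not explain the advantage.

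## 1. Introduction

Treatment decisions in intensive care are often informed by effects within subgroups, with death as the event of interest and discharge as a competing event. Within a subgroup, treatment may be nearly determined by severity of illness, and some patients may be very likely to be censored. A few subjects then carry very large inverse probability weights.

Li, Talisa and Chang (2024) proposed targeted maximum likelihood estimation (TMLE; van der Laan and Rubin, 2006) for the subgroup average treatment effect (ATE) in this setting. They report that the one-step estimator has larger error in small samples. They attribute this to near violations of positivity, under which only a substitution estimator is sure to stay in range. The same explanation is common in the literature that followed Kang and Schafer (2007), including Robins et al. (2007), Gruber and van der Laan (2010) and Porter et al. (2011). Xu, Gruber and van der Laan (2026) compare targeting strategies under practical positivity violations. Classical theory cannot settle the question, because it gives both estimators the same limit.

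Theory for weak positivity has mostly concerned weighting and one-step estimators. Khan and Tamer (2010) showed that root-$n$ rates can be lost. Ma and Wang (2020) and Heiler and Kazak (2021) derived stable limits, and Dorn (2025) studied thresholded weights. The closest comparison is due to Cai et al. (2024). They show that, with nonintegrable inverse propensities, both the one-step estimator and TMLE with a linear fluctuation can have infinite mean squared error, while their constrained learner remains stable. We know of no result giving the risk of the usual likelihood-based TMLE under weak positivity, even for an uncensored binary outcome.

In this study, we determine the order of that risk. We assume bounded hazards, independently trained initial fits, accurate weights, and a power-law tail of index $\gamma\in(0,1)$ for the probability of observation. With $r_n=n^{-\gamma/(1+\gamma)}$ and $b$ the bias of the initial plug-in, the mean squared errors have the following orders.

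| Estimator | Mean squared error |
|---|---|
| Plug-in | $b^2+O(1/n)$ |
| One-step, restricted to $[-1,1]$ | $r_n^{1+\gamma}$ |
| TMLE with the weights in the loss | $r_n^{1+\gamma}$ |
| TMLE with the weights in the submodel | $r_n^2+r_n^{1+\gamma}\lvert b\rvert^{1-\gamma}$ |

Whenever $r_n\ll|b|\ll1$, the last estimator is better in order than all three others. The reason is a one-sided bound on its score: a subject with a large weight can hold the update back, but cannot push it far. We also give finite-sample bounds that need no power law, including one that allows arbitrarily wrong weights.

Section 2 gives the notation and the estimand. Section 3 defines the estimators and states the finite-sample bounds. Section 4 gives the exact rates, and Section 5 discusses their scope. Proofs are in the Web Appendices.

## 2. Setting and Notation

### 2.1 Time-to-event data with competing risks

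We work within one prespecified subgroup and observe $n$ independent copies of $O=(L,A,\widetilde T,\widetilde\Delta)\sim P$. Here $L$ contains the baseline covariates and $A\in\{0,1\}$ is the treatment. With event time $T$, event type $\Delta\in\{1,2\}$ and censoring time $T^c$, we set $\widetilde T=T\wedge T^c$ and $\widetilde\Delta=\mathbb 1(T\le T^c)\Delta$. Time is scaled so that the horizon of interest is $1$. Let
$$N_j(t)=\mathbb 1(\widetilde T\le t,\widetilde\Delta=j),\qquad Y(t)=\mathbb 1(\widetilde T\ge t),\qquad U=\widetilde T\wedge1 .$$

The cause-specific hazards are $\alpha_j(t,a,l)$, the event-free survival function is $S$, and the cumulative incidence function of event 1 is $F_1$. We write $\mathbb P_n$ for the empirical mean and
$$\langle f\rangle=\sum_{a=0,1}\sum_{j=1,2}E\int_0^1f_j(t,a,L)\,dt .$$

### 2.2 Causal estimand

We assume consistency, no unmeasured confounding, and independence of $(T,\Delta)$ and $T^c$ given $(A,L)$. We also assume that the *probability of observation*
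$$w(t,a,l)=\Pr(A=a\mid L=l)\Pr(T^c\ge t\mid A=a,L=l)$$
is positive for $t\le1$. It may be arbitrarily close to zero. The subgroup ATE is then identified as
$$\Psi=E\{F_1(1\mid 1,L)-F_1(1\mid 0,L)\}.$$

### 2.3 Degree of positivity

Let $H=1/w(U,A,L)\ge1$ be the realized inverse weight, and define
$$\omega(\lambda)=E\{H\min(1,\lambda H)\},\qquad \rho_n(x)=\inf_{\lambda>0}\Big\{\omega(\lambda)+\frac{x}{n\lambda}\Big\}. \tag{1}$$
If $EH^2<\infty$, then $\rho_n(x)\le2(xEH^2/n)^{1/2}$. If only $EH<\infty$, then $\rho_n(x)$ still tends to zero for fixed $x$. If $EH=\infty$, bounds involving $\omega$ are vacuous. We will use
$$\omega(s\lambda)\le s\,\omega(\lambda)\ \ (s\ge1),\qquad \omega(\lambda)\ge\min(1,\lambda),\qquad \rho_n(x)\ge\min\{1,(x/n)^{1/2}\}. \tag{2}$$

## 3. Targeted MLE Framework

### 3.1 Initial estimation

Let $\hat\alpha_1,\hat\alpha_2$ and $\hat w$ be estimates from an independent training sample. All probabilities and expectations are conditional on that sample. The working weight $\hat w$ takes values in $(0,1]$ and is nonincreasing in $t$. We measure the errors by
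$$\delta=\langle|\alpha-\hat\alpha|\rangle,\qquad \delta_w^2=\langle w(\alpha-\hat\alpha)^2\rangle,\qquad \eta=\sup_{t\le1,a,l}|w/\hat w-1| .$$

**Condition 1.** For some $K\ge1$, all of $\alpha_1,\alpha_2,\hat\alpha_1,\hat\alpha_2$ lie in $[1/K,K]$ for $t\le1$.

**Condition 2.** $\eta\le\eta_0$, where $\eta_0>0$ is a sufficiently small constant.

The constants $\eta_0,c,C$ depend only on $K$, and in Section 4 and Web Appendix E also on $\gamma$. The values of $c$ and $C$ may change from line to line. Condition 1 does not require $\hat\alpha$ to be consistent.

### 3.2 Targeting step

#### 3.2.1 Efficient influence function

Put $g_1=2a-1$ and $g_2=0$. For a pair of hazards $\beta$, define the signed remaining risk
$$Q^\beta(t,a,l)=g_1\Pr\nolimits_\beta(T\le1,\Delta=1\mid T>t,A=a,L=l),$$
and let
$$D(\beta)=\sum_{j=1,2}\int_0^1\frac{g_j-Q^\beta(t)}{\hat w(t)}\{dN_j(t)-Y(t)\beta_j(t)\,dt\}, \tag{3}$$
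with all functions evaluated at $(A,L)$. When $\hat w=w$ and $w$ is bounded below, the efficient influence function of $\Psi$ is $D(\alpha)+\sum_aQ^\alpha(0,a,L)-\Psi$ (Rytgaard and van der Laan, 2024).

The subdistribution expression of Li et al. (2024) agrees with this when there is no censoring before the horizon. With censoring the two generally differ, and we use (3).

#### 3.2.2 Solving the efficient influence function equation

For $\kappa=\hat w$ or $\kappa\equiv1$, define a path through the initial fit by
$$\frac{\partial}{\partial\epsilon}\log\alpha_{j,\epsilon}=\frac{g_j-Q_\epsilon}{\kappa},\qquad \alpha_{j,0}=\hat\alpha_j,\qquad Q_\epsilon=Q^{\alpha_\epsilon}. \tag{4}$$
Web Appendix A shows that the path exists for all real $\epsilon$. Write
$$D_\epsilon=D(\alpha_\epsilon),\qquad Z_n(\epsilon)=\mathbb P_nD_\epsilon,\qquad \psi_n(\epsilon)=\mathbb P_n\sum_aQ_\epsilon(0,a,L).$$
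Starting at zero, move $\epsilon$ in the direction of the sign of $Z_n(0)$, and let $\hat\epsilon$ be the first zero of $Z_n$. If there is none, put $\hat\epsilon=\pm\infty$ and $\psi_n(\pm\infty)=\pm1$. We compare four estimators.

1. The **TMLE** $\hat\Psi_{tm}$ is $\psi_n(\hat\epsilon)$ with $\kappa=\hat w$. Here (4) is the universal least favorable submodel of van der Laan and Gruber (2016), as applied to competing risks by Rytgaard and van der Laan (2024). The function $Z_n$ is the derivative of the mean log-likelihood.
2. The **weighted TMLE** $\hat\Psi_{wt}$ is $\psi_n(\hat\epsilon)$ with $\kappa\equiv1$. Here $Z_n$ is the derivative of a log-likelihood weighted by $1/\hat w$.
3. The **plug-in** is $\psi_n(0)$. Its bias is $b=E\psi_n(0)-\Psi$.
4. The **one-step estimator** $\hat\Psi_{os}$ is $\psi_n(0)+Z_n(0)$, projected onto $[-1,1]$. The projection can only reduce its error.

Suppose there is no censoring and $\hat w$ is a fitted treatment probability. Then the path with $\kappa=\hat w$ adds $\epsilon(2a-1)/\hat w$ to the logit of the fitted risk. Our results therefore include the ordinary logistic TMLE for a binary outcome whose true and fitted risks are bounded away from 0 and 1.

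### 3.3 Finite-sample properties

The score $D_\epsilon$ can be as large in absolute value as the inverse weight. For $\kappa=\hat w$, however, we show that
$$\epsilon D_\epsilon\le C+\{N_1(1)+N_2(1)\}\log\frac1{1-U}\qquad\text{for every }\epsilon, \tag{5}$$
where the last term is zero if no event is observed. The right side does not involve the weights. Hence a very large weight can produce a very large score only in the direction that leads back toward $\epsilon=0$. This is the source of part (a) below.

**Theorem 1.** *Location of the TMLE.* Assume Conditions 1 and 2.

(a) For every $x>0$, with probability at least $1-4e^{-x}$,
$$\min(0,b)-C\{\rho_n(x)+\eta\delta\}\ \le\ \hat\Psi_{tm}-\Psi\ \le\ \max(0,b)+C\{\rho_n(x)+\eta\delta\}.$$

(b) For $\hat\Psi\in\{\hat\Psi_{tm},\hat\Psi_{wt},\hat\Psi_{os}\}$ and every positive $u\ge C\eta\delta$,
$$\Pr(|\hat\Psi-\Psi|>u)\le\frac Cu\,\omega\Big(\frac1{nu}\Big).$$

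Part (b) is a heavy-tailed bound shared by all three estimators. Part (a) confines the heavy tail of the TMLE to the segment between $\Psi$ and $\Psi+b$. Apart from the product $\eta\delta$, the accuracy of the initial fit enters only through the scalar $b$. Errors that cancel across covariates or treatment arms therefore do not lengthen the segment.

The next result drops Condition 2.

**Theorem 2.** *Arbitrary working weights.* Assume Condition 1. For every $\hat w$ as in Section 3.1 and every $x>0$, with probability at least $1-4e^{-x}$,
$$|\hat\Psi_{tm}-\Psi|\le C\rho_n(n\delta_w^2+x).$$
In particular, if $EH^2<\infty$, the error is at most $C(EH^2)^{1/2}\{\delta_w+(x/n)^{1/2}\}$.

The bound does not depend on $\hat w$. The one-step estimator has no such guarantee. For example, take no censoring, treatment probability $1/2$, $L$ uniform on $(0,1)$, and $\alpha_j=\hat\alpha_j\equiv1$, so that $\Psi=0$. Let the working probability of $A=1$ be $L^2/2$. Then $D_0$ is in the domain of attraction of a stable law of index $1/2$, so $|Z_n(0)|\to\infty$ in probability. Thus $|\hat\Psi_{os}|=1$ with probability tending to one, although the outcome model is exactly right. Theorem 2 gives $\hat\Psi_{tm}=O_p(n^{-1/2})$.

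## 4. Comparison with the One-step Estimator

### 4.1 Power-law positivity

**Condition 3.** For some $\gamma\in(0,1)$ and all $v\in(0,1]$,
$$K^{-1}v^\gamma\le\sum_a\Pr\{w(\tfrac12,a,L)\le v\}\le\sum_a\Pr\{w(1,a,L)\le v\}\le Kv^\gamma .$$

Small values of $w$ may come from treatment assignment, from censoring, or from both. Recall that $r_n=n^{-\gamma/(1+\gamma)}$. We write $\asymp$ for equality up to constant factors.

### 4.2 Exact tails and risks

**Theorem 3.** *Exact orders of error.* Assume Conditions 1–3 and $\eta\delta\le r_n$. There are positive constants $C_*,c_*,n_0$, depending only on $K$ and $\gamma$, such that the following hold for $n\ge n_0$.

(a) For $C_*r_n\le u\le c_*$,
$$\begin{aligned}
\Pr(|\hat\Psi_{tm}-\Psi|>u)&\asymp(u/r_n)^{-1-\gamma}&&\text{if }u\le|b|/3,\\
-\log\Pr(|\hat\Psi_{tm}-\Psi|>u)&\asymp(u/r_n)^{1+1/\gamma}&&\text{if }u\ge2|b|.
\end{aligned}$$

(b) For $\hat\Psi\in\{\hat\Psi_{os},\hat\Psi_{wt}\}$, every $u$ in the same range, and every value of $b$,
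$$\Pr(|\hat\Psi-\Psi|>u)\asymp(u/r_n)^{-1-\gamma}.$$

(c) The mean squared errors satisfy
$$E(\hat\Psi_{tm}-\Psi)^2\asymp r_n^2+n^{-\gamma}|b|^{1-\gamma},\qquad E(\hat\Psi_{os}-\Psi)^2\asymp E(\hat\Psi_{wt}-\Psi)^2\asymp n^{-\gamma}.$$

(d) There is a law $P'$ such that every estimator has mean squared error at least $cr_n^2$ under $P$ or under $P'$. It has the same covariate, treatment and censoring distributions as $P$, and its hazards lie in $[1/(2K),2K]$.

By (c), the ratio of the TMLE risk to the one-step risk tends to zero exactly when $b\to0$. The one-step risk has the order that the TMLE would have if its initial plug-in were inconsistent. For example, if $\gamma=1/2$ and $|b|\asymp n^{-1/4}$, the plug-in, the one-step estimator and the weighted TMLE all have risk of order $n^{-1/2}$. The TMLE has risk of order $n^{-5/8}$.

The TMLE attains the lower bound in (d) exactly when $|b|=O(r_n)$. Otherwise, with known weights, the two kinds of targeting can be combined.

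**Corollary 1.** *Targeting twice.* Assume Conditions 1 and 3 and $\hat w=w$. Fix $M\ge M_0$, where $M_0$ depends only on $K$. On a further independent sample of size $n$, compute $\hat\epsilon$ for the weighted TMLE and project it onto $[-M,M]$. Use the resulting hazards as the initial fit for the TMLE. The mean squared error, averaged over both samples, is $O(r_n^2)$, with a constant depending only on $K,\gamma,M$.

This estimator has the minimax rate. It does not truncate the weights or use the value of $\gamma$.

## 5. Discussion

Under the conditions of Theorem 3, the advantage of TMLE near violations of positivity is a difference in rate. It does not come from respecting the parameter bounds. The projected one-step estimator respects them too, and the weighted TMLE is a substitution estimator that solves the same influence function equation. The advantage comes from placing the weights in the submodel, which yields (5).

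The protection is partial. A single subject can stop the update early and leave much of the initial bias in place, and this produces the term $n^{-\gamma}|b|^{1-\gamma}$. Nor does TMLE dominate every modified one-step estimator. Dropping the corrections with inverse weight above $nr_n$ gives bias $O(r_n)$ and variance $O(r_n^2)$, by (E.1) below.

Our results do not cover fits trained on the targeting sample, step-function cumulative hazards, or the iterated subdistribution update of Li et al. (2024). They also concern estimation error rather than coverage. Karim and Fu (2026) report undercoverage for TMLE with an unweighted fluctuation under near violations of positivity, and confidence intervals need a separate analysis.

---

## Web Appendix A: The Fluctuation Model

Exchanging the treatment labels reverses the signs of $\Psi$, $b$, $\epsilon$ and all the estimators, and preserves the conditions. We call this *symmetry*. Throughout the appendices,
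$$\psi(\epsilon)=E\psi_n(\epsilon),\qquad b(\epsilon)=\psi(\epsilon)-\Psi,\qquad m(\epsilon)=ED_\epsilon,\qquad \hat H=1/\hat w(U,A,L).$$
Thus $b(0)=b$. We take $\eta_0\le e^{-2K}/2$, so that Condition 2 gives $H/2\le\hat H\le3H/2$.

Fix $(a,l)$. For bounded hazards $\beta$, the function $Q^\beta$ is the unique solution of
$$-\frac{dQ}{dt}=\sum_j(g_j-Q)\beta_j,\qquad Q(1)=0. \tag{A.1}$$
It lies between $0$ and $g_1$, and $|g_1-Q^\beta|\ge S^\beta(1)$. Integrating the derivative of $S^\beta Q^{\beta'}$ gives the Duhamel identity
$$Q^\beta(0)-Q^{\beta'}(0)=\sum_j\int_0^1S^\beta(g_j-Q^{\beta'})(\beta_j-\beta_j')\,dt. \tag{A.2}$$

For $\epsilon\ne0$, let $k$ be the cause with the larger value of $\epsilon g_j$, and let $k'$ be the other cause. Put $C_0=Ke^{2K}$. The formula in the next lemma has the form of the optimal change of rates in Kullback–Leibler control (see Todorov, 2009).

**Lemma 1.** Under Condition 1, equation (4) has the unique solution $\alpha_{j,\epsilon}=\hat\alpha_je^{h_j}$, where $h_j=(\epsilon g_j-\Phi_\epsilon)/\kappa$ and
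$$\Phi_\epsilon(t)=\int_t^1\kappa\sum_j\hat\alpha_j\big[\exp\{(\epsilon g_j-\Phi_\epsilon)/\kappa\}-1\big]\,ds. \tag{A.3}$$
The function $Q_\epsilon(t)$ is continuous and nondecreasing in $\epsilon$. For $\epsilon\neq0$ and $t<1$,
$$h_{k'}=h_k-\frac{|\epsilon|}\kappa\le0\le\frac{\epsilon(g_k-Q_\epsilon)}\kappa\le h_k\le\log\frac{C_0}{1-t}. \tag{A.4}$$

*Proof.* Since $\kappa\ge\kappa(1)>0$, the integrand in (A.3) is smooth in $(\epsilon,\Phi)$, with derivatives locally bounded uniformly in time. It is nonpositive when $\Phi\ge\max_j\epsilon g_j$ and nonnegative when $\Phi\le\min_j\epsilon g_j$. The terminal value $0$ lies between these levels. The solution therefore stays between them, exists on $[0,1]$, and is smooth in $\epsilon$. In particular, $h_{k'}\le0\le h_k$.

Differentiating (A.3) shows that $\partial_\epsilon\Phi_\epsilon$ solves (A.1) with $\beta_j=\hat\alpha_je^{h_j}$. Hence $\partial_\epsilon\Phi_\epsilon=Q_\epsilon$, which gives (4). Uniqueness holds because $\log\beta\mapsto Q^\beta$ is locally Lipschitz in the supremum norm. A second differentiation gives
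$$\partial_\epsilon Q_\epsilon(t)=\int_t^1\sum_j\alpha_{j,\epsilon}\{(g_j-Q_\epsilon)^2/\kappa-\partial_\epsilon Q_\epsilon\}\,ds .$$
This linear equation has a nonnegative source term, so $\partial_\epsilon Q_\epsilon\ge0$. Each $h_j$ is therefore concave in $\epsilon$ and vanishes at zero, whence $\epsilon\,\partial_\epsilon h_k\le h_k$. Also $\epsilon(g_k-Q_\epsilon)\ge0$, because $Q_\epsilon$ lies between $g_1$ and $g_2$.

It remains to prove the last inequality in (A.4). Fix $t$, and put $\kappa_0=\kappa(t)$ and $y(s)=\epsilon g_k-\Phi_\epsilon(s)\ge0$. For $s\ge t$ we have $\kappa(s)\le\kappa_0$, and $\kappa(e^{y/\kappa}-1)$ is nonincreasing in $\kappa$. Hence, almost everywhere on $[t,1]$,
$$y'\ge K^{-1}\kappa_0(e^{y/\kappa_0}-1)-K\kappa_0 .$$
Thus $z=e^{-y/\kappa_0}$ satisfies $z'-2Kz\le-1/K$. Multiplying by $e^{-2Ks}$ and integrating over $[t,1]$ gives $z(t)\ge(1-t)/C_0$. Finally, $z(t)=e^{-h_k(t)}$. ∎

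At $t=0$, (A.4) gives $|g_k-Q_\epsilon(0)|\le C/|\epsilon|$. Thus $\psi$ and $\psi_n$ are continuous and nondecreasing, with limits $\pm1$ at $\pm\infty$, and
$$\psi(\epsilon)\ge1-C/\epsilon,\qquad \psi(-\epsilon)\le-1+C/\epsilon\qquad(\epsilon>0). \tag{A.5}$$

If $\kappa$ is constant in time, the equation for $e^{\Phi_\epsilon/\kappa}$ is linear. It gives $e^{\Phi_\epsilon(0)/\kappa}=1-\hat F_1(1)+\hat F_1(1)e^{\epsilon g_1/\kappa}$. Differentiation in $\epsilon$ then gives the logistic fluctuation stated in Section 3.2.2.

## Web Appendix B: Properties of the Score Function

**Lemma 2.** Assume Condition 1.

(i) For either choice of $\kappa$, $D_\epsilon=\hat H(R_\epsilon-\bar Q_\epsilon)$. Here $R_\epsilon=g_j$ if $N_j(1)=1$, and $R_\epsilon=Q_\epsilon(U)$ if no event is observed by time 1. The term $\bar Q_\epsilon$ is an average of $Q_\epsilon(s)$ over $s\in[0,U]$, under a probability measure that does not depend on $\epsilon$. In particular, $|D_\epsilon|\le\hat H$.

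(ii) For $\kappa=\hat w$ and $\epsilon\ne0$,
$$\epsilon D_\epsilon\le\xi-|\epsilon|\hat HN_{k'}(1),\qquad \xi=2KC_0^{1/2}+\{N_1(1)+N_2(1)\}\log\frac{C_0}{1-U}.$$

*Proof.* (i) By (A.1), the $dt$ part of (3) is $\int_0^U(dQ_\epsilon/dt)/\hat w\,dt$. Let $\nu$ be the probability measure on $[0,U]$ whose distribution function equals $\hat w(U)/\hat w(t)$ for almost every $t$. By Fubini's theorem, the integral equals $\hat H\{Q_\epsilon(U)-\int Q_\epsilon\,d\nu\}$. An event of type $j$ adds $\hat H\{g_j-Q_\epsilon(U)\}$.

(ii) By (A.4), the jump of $\epsilon D_\epsilon$ at an event of type $k$ is at most $\log\{C_0/(1-U)\}$. At an event of type $k'$ it is smaller by $|\epsilon|\hat H$. The $dt$ term for cause $k$ is nonpositive. Since $h_{k'}\le0$, the $dt$ term for cause $k'$ is at most
$$\int_0^1\frac{|\epsilon|}{\hat w}Ke^{h_{k'}/2}\,dt\le K\int_0^1\frac{|\epsilon|}{\hat w}e^{-|\epsilon|/(2\hat w)}\Big(\frac{C_0}{1-t}\Big)^{1/2}dt\le2KC_0^{1/2},$$
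where we used $xe^{-x/2}\le1$. ∎

Define $\omega_0(\lambda)=\sum_aE\min\{1,\lambda/w(1,a,L)\}$. Given $L$, the event $\{A=a,\widetilde T\ge1\}$ has probability $w(1)S(1)$, and on it $H=1/w(1)$. Therefore
$$\omega_0(\lambda)\le e^{2K}\omega(\lambda). \tag{B.1}$$

**Lemma 3.** Assume Conditions 1 and 2 and $EH<\infty$. For either choice of $\kappa$,
$$|m(0)+b|\le\eta\delta,\qquad |m(\epsilon)+b(\epsilon)|\le\tfrac12|b(\epsilon)|+C\eta\delta. \tag{B.2}$$
For $\kappa=\hat w$, also
$$|\psi(\epsilon)-\psi(0)|\le C\omega(|\epsilon|). \tag{B.3}$$

*Proof.* Taking expectations in (3) and using (A.2),
$$m(\epsilon)=\langle(w/\hat w)S(g-Q_\epsilon)(\alpha-\alpha_\epsilon)\rangle,\qquad -b(\epsilon)=\langle S(g-Q_\epsilon)(\alpha-\alpha_\epsilon)\rangle .$$
Thus $|b|\le\delta$ and
$$|m(\epsilon)+b(\epsilon)|\le\eta\delta+\eta\langle|g-Q_\epsilon|\,|\alpha_\epsilon-\hat\alpha|\rangle .$$
This proves the first claim. Another use of (A.2) gives
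$$\psi(\epsilon)-\psi(0)=\langle\hat S(g-Q_\epsilon)(\alpha_\epsilon-\hat\alpha)\rangle .$$
By (A.4), every integrand here has the sign of $\epsilon$. Since $\hat S\ge e^{-2K}$,
$$\langle|g-Q_\epsilon|\,|\alpha_\epsilon-\hat\alpha|\rangle\le e^{2K}\{|b(\epsilon)|+\delta\},$$
and (B.2) follows.

For (B.3), fix $(a,l)$. If $|\epsilon|\le\hat w(1)$, then $|h_j|\le|\epsilon|/\hat w(1)\le1$, and (A.2) gives $|Q_\epsilon(0)-Q_0(0)|\le C|\epsilon|/\hat w(1)$. This difference is always at most 1. Now use $1/\hat w\le3/(2w)$ and (B.1). ∎

**Lemma 4.** Under the assumptions of Lemma 3, put
$$\zeta_n=\sup_\epsilon|Z_n(\epsilon)-m(\epsilon)|+\sup_\epsilon|\psi_n(\epsilon)-\psi(\epsilon)| .$$
For either choice of $\kappa$ and all $u>0$, $\Pr(\zeta_n>u)\le C\omega\{1/(nu)\}/u$.

*Proof.* Let $X_i(\epsilon)$ be i.i.d. continuous nondecreasing processes with $0\le X_i\le B_i$. Then
$$E\sup_\epsilon\Big|\sum_i\{X_i(\epsilon)-EX_i(\epsilon)\}\Big|^2\le16\,nEB_1^2. \tag{B.4}$$
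To see this, symmetrize with random signs $\sigma_i$, at the cost of a factor 4. Given the data, write $X_i(\epsilon)=B_i\Pr(\Theta_i\le\epsilon)$ with independent $\Theta_i\in[-\infty,\infty]$. By Jensen's inequality it suffices to bound $\sum_i\sigma_iB_i\mathbb 1(\Theta_i\le\epsilon)$. Given the $\Theta_i$, these are partial sums in a fixed order, and Doob's inequality gives the other factor 4.

By Lemmas 1 and 2(i), $D_\epsilon$ is the difference of the nondecreasing processes $\hat H(R_\epsilon+1)$ and $\hat H(\bar Q_\epsilon+1)$, both with values in $[0,3H]$. Apply (B.4) and Chebyshev's inequality to $D_\epsilon\mathbb 1(H\le nu)$, and Markov's inequality to the rest. This gives
$$\Pr\big(\sup_\epsilon|Z_n-m|>u/2\big)\le\frac{CE(H^2;H\le nu)}{nu^2}+\frac{CE(H;H>nu)}u=\frac Cu\,\omega\Big(\frac1{nu}\Big).$$
For $\psi_n$, (B.4) gives the bound $\min\{1,C/(nu^2)\}$. By (2), this is of no larger order. ∎

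## Web Appendix C: Proof of Theorem 1

We may assume $EH<\infty$.

**Part (a).** We first bound an exponential moment by truncated moments, in the spirit of Catoni (2012). Let $\epsilon\ge2\lambda>0$. On $\{\lambda H\le1\}$ we have $|\lambda D_\epsilon|\le3/2$, and $e^y\le1+y+y^2$ in that range. On $\{\lambda H>1\}$, Lemma 2(ii) gives $e^{\lambda D_\epsilon}\le e^{\xi/2}$.

Given $(A,L)$, the set $J=\{t\le1:w(t)<\lambda\}$ is empty or an interval ending at 1, and $\{\lambda H>1\}=\{U\in J\}$. For $t\in J$ we have $\{\widetilde T\ge t\}\subset\{U\in J\}$. The conditional density of an observed event at such a $t$ is therefore at most $2K\Pr(U\in J\mid A,L)$. Since $(1-t)^{-1/2}$ is integrable,
$$E(e^{\xi/2};\lambda H>1)\le C\Pr(\lambda H>1)\le C\lambda E(H;\lambda H>1).$$
Also $E(D_\epsilon;\lambda H\le1)\le m(\epsilon)+\frac32E(H;\lambda H>1)$. Combining these bounds,
$$Ee^{\lambda D_\epsilon}\le\exp[\lambda\{m(\epsilon)+C\omega(\lambda)\}]\qquad(\epsilon\ge2\lambda). \tag{C.1}$$

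Choose $\lambda$ attaining the infimum in (1) within a factor 2. For a large constant $C_1$, put
$$v=C_1\{\omega(\lambda)+x/(n\lambda)+\eta\delta\}.$$
If $\Psi+\max(0,b)+v\ge1$, the upper bound is trivial. Otherwise there is $\epsilon_+>0$ with $b(\epsilon_+)=\max(0,b)+v$.

By (B.3) and (2), $\psi(2\lambda)-\psi(0)<v$, so $\epsilon_+>2\lambda$. By (B.2), $m(\epsilon_+)\le-v/2+C\eta\delta$. For $C_1$ large, (C.1) and Markov's inequality give
$$\Pr\{Z_n(\epsilon_+)\ge0\}\le e^{-x}.$$
If $Z_n(\epsilon_+)<0$, then $\hat\epsilon\le\epsilon_+$, so $\hat\Psi_{tm}\le\psi_n(\epsilon_+)$. By Hoeffding's inequality, $\psi_n(\epsilon_+)\le\psi(\epsilon_+)+(2x/n)^{1/2}$ with probability at least $1-e^{-x}$.

For $x\le n$, the last term is at most $C\rho_n(x)$ by (2). For $x>n$, we have $\rho_n(x)\ge1$ and the claim is trivial. The lower bound follows by symmetry.

**Part (b).** Consider either TMLE. If $\hat\epsilon$ is finite, then $Z_n(\hat\epsilon)=0$, and (B.2) gives
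$$|b(\hat\epsilon)|\le2\zeta_n+C\eta\delta. \tag{C.2}$$
If $\hat\epsilon=\infty$, then $-m(\epsilon)\le\zeta_n$ for all $\epsilon>0$. Letting $\epsilon\to\infty$ in (B.2) gives (C.2) with $b(\infty)=1-\Psi$. The case $\hat\epsilon=-\infty$ is symmetric. Hence the error is at most $3\zeta_n+C\eta\delta$.

By the first inequality in (B.2), the error of the one-step estimator is at most $\zeta_n+\eta\delta$. Lemma 4 and (2) complete the proof. ∎

## Web Appendix D: Proof of Theorem 2

The proof combines a standard likelihood ratio bound (see Wong and Shen, 1995) with a Hellinger modulus of continuity (Donoho and Liu, 1991).

Let $p$ be the density of $O$. Let $p_\epsilon$ be the density obtained by replacing $\alpha$ with $\alpha_\epsilon$ on $[0,1]$, keeping everything else at its true value. Then $\partial_\epsilon\log p_\epsilon=D_\epsilon$, whatever $\hat w$ is. Put
$$d^2(\epsilon)=\int(\sqrt{p_\epsilon}-\sqrt p)^2,\qquad \chi=E(p/p_0)-1 .$$
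Under Condition 1, $p/p_0$ is bounded above and below. Hence
$$d^2(0)\le\chi\le C\,E\log(p/p_0)=C\langle wS\{\alpha\log(\alpha/\hat\alpha)-\alpha+\hat\alpha\}\rangle\le C\delta_w^2 .$$

Let $\varphi=g_1HN_1(1)\mathbb 1\{w(1,A,L)\ge\lambda\}$. Under any hazards $\beta$, its mean is
$$\sum_aE[Q^\beta(0,a,L)\mathbb 1\{w(1,a,L)\ge\lambda\}],$$
and its second moment is at most $\omega_0(\lambda)/\lambda$. The pairs $(a,L)$ with $w(1,a,L)<\lambda$ contribute at most $\omega_0(\lambda)$ to $|b(\epsilon)|$. By the Cauchy–Schwarz inequality,
$$|b(\epsilon)|\le\omega_0(\lambda)+2d(\epsilon)\{\omega_0(\lambda)/\lambda\}^{1/2}\le2\omega_0(\lambda)+d^2(\epsilon)/\lambda. \tag{D.1}$$

Put $v=2\omega_0(\lambda)+(\chi+4x/n)/\lambda$. Then $|b|<v$ by (D.1). If $\Psi+v\ge1$, the upper bound is trivial. Otherwise take $\epsilon_+>0$ with $b(\epsilon_+)=v$. By (D.1), $d^2(\epsilon_+)\ge\chi+4x/n$.

If $\hat\epsilon>\epsilon_+$, the likelihood increases on $[0,\epsilon_+]$. Markov's inequality and the Cauchy–Schwarz inequality therefore give
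$$\begin{aligned}
\Pr(\hat\epsilon>\epsilon_+)&\le\{E(p_{\epsilon_+}/p_0)^{1/4}\}^n\le\{E(p_{\epsilon_+}/p)^{1/2}\,E(p/p_0)^{1/2}\}^{n/2}\\
&\le\big[\{1-d^2(\epsilon_+)/2\}(1+\chi)^{1/2}\big]^{n/2}\le e^{-x}.
\end{aligned}$$
Apply Hoeffding's inequality at $\epsilon_+$ and symmetry, as in Web Appendix C. Then use (B.1) and optimize over $\lambda$. ∎

## Web Appendix E: Proofs of Theorem 3 and Corollary 1

Throughout, $u\ge C_*r_n$ with $C_*$ large, so that $nu\ge C_*$. The lower bounds also use $u\le c_*$ with $c_*$ small. We choose $n_0\ge2$ so that $C_*r_n\le c_*$ for $n\ge n_0$.

### E.1 Tails of the weights

If $H>y$, then both $w(1,A,L)$ and $w(T^c,A,L)$ are below $1/y$. By the probability integral transform, $\Pr\{A=a,\ w(T^c,a,L)<1/y\mid L\}\le1/y$. Condition 3 and integration of the tail then give
$$\Pr(H>y)\le Ky^{-1-\gamma},\qquad \omega(\lambda)\le C\lambda^\gamma,\qquad \rho_n(x)\le Cx^{\gamma/(1+\gamma)}r_n. \tag{E.1}$$

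For a lower bound, let $\theta^\gamma=1/(2K^2)$. For $t\in[1/2,1]$ and $v\le1$, Condition 3 gives
$$\sum_a\Pr\{\theta v<w(t,a,L)\le v\}\ge v^\gamma/(2K).$$
Given $L$, events of type $j$ in arm $a$ are observed with density $wS\alpha_j\ge cw$. Hence, for any choice of a cause $j(a)$ in each arm and any $y\ge1$,
$$\Pr\{\tfrac12\le\widetilde T\le\tfrac34,\ \widetilde\Delta=j(A),\ H\ge y\}\ge cy^{-1-\gamma}. \tag{E.2}$$

### E.2 Upper tail bounds

By Theorem 1(b) and (E.1), all three estimators satisfy
$$\Pr(|\hat\Psi-\Psi|>u)\le C(u/r_n)^{-1-\gamma}\qquad(u\ge C_*r_n). \tag{E.3}$$
In Theorem 1(a), take $x$ to be a small multiple of $(u/r_n)^{1+1/\gamma}$, so that $C\{\rho_n(x)+\eta\delta\}\le u/2$. For $C_*$ large, this gives
$$\Pr(|\hat\Psi_{tm}-\Psi|>u)\le\exp\{-c(u/r_n)^{1+1/\gamma}\}\qquad\big(u\ge\max(C_*r_n,2|b|)\big). \tag{E.4}$$

### E.3 Polynomial lower bounds

We use the classical argument based on a single large summand (see Nagaev, 1979). Fix causes $j(a)$ and a constant $C_2\ge1$, and put $y=2C_2nu$.

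Let $\mathcal B_i$ be the event that subject $i$ satisfies the event in (E.2), while the other $n-1$ subjects all have $H<y$ and jointly have $\zeta_{n-1}\le u/2$. By (E.1) and Lemma 4, the requirement on the other subjects has probability at least $1/2$ when $C_*$ is large. The events $\mathcal B_i$ are disjoint, so
$$\Pr\Big(\bigcup_i\mathcal B_i\Big)\ge c\,n\,y^{-1-\gamma}\ge c\,C_2^{-1-\gamma}(u/r_n)^{-1-\gamma}. \tag{E.5}$$
On $\mathcal B_i$ we have $\hat H_i\ge C_2nu$ and, for every $\epsilon$,
$$|nZ_n(\epsilon)-D_\epsilon(O_i)-(n-1)m(\epsilon)|\le nu,\qquad |\psi_n(\epsilon)-\psi(\epsilon)|<u. \tag{E.6}$$
For each estimator, we now choose $j(a)$ and $C_2$ so that its error exceeds $u$ on $\mathcal B_i$.

*The TMLE, when $u\le|b|/3$.* By symmetry assume $b<0$. Choose $\epsilon_->0$ with $b(\epsilon_-)=-2u$. By (B.3) and (E.1),
$$u\le\psi(\epsilon_-)-\psi(0)\le C\epsilon_-^\gamma,$$
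so $1/\epsilon_-\le Cu^{-1/\gamma}\le Cnu$. By (B.2), $m(\epsilon_-)\le4u$.

Let $j(a)$ be the cause $k'$ for positive $\epsilon$. Since $\widetilde T_i\le3/4$, Lemma 2(ii) gives $D_{\epsilon_-}(O_i)\le(C-C_2)nu$. For $C_2$ large, (E.6) implies $Z_n(\epsilon_-)<0$. Therefore $\hat\epsilon\le\epsilon_-$ and $\hat\Psi_{tm}\le\psi_n(\epsilon_-)<\Psi-u$.

*The one-step estimator.* Take $j(a)=1$. By Lemma 2(i) and the bound following (A.1), $|D_0(O_i)|\ge e^{-2K}C_2nu$. Also $|m(0)+b|\le r_n$ and $|m(0)|\le3$. By (E.6), the error before projection is at least $(e^{-2K}C_2-4)u$ in absolute value, which exceeds $u$ for $C_2$ large. Since $|\Psi|\le1-e^{-2K}$, the error still exceeds $u$ after projection if $c_*<e^{-2K}$.

*The weighted TMLE.* By (A.5), there is $M_0$, depending only on $K$, such that
$$b(M_0)\ge e^{-2K}/2,\qquad b(-M_0)\le-e^{-2K}/2 .$$
Take $j(a)=1$ and $c_*\le e^{-2K}/4$. By symmetry suppose that $A_i=1$. Choose $\epsilon_+\in[-M_0,M_0]$ with $b(\epsilon_+)=2u$.

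For $\epsilon\in[-M_0,\epsilon_+]$, the hazards are at most $Ke^{M_0}$, because $\kappa\equiv1$. Lemma 2(i) then gives $D_\epsilon(O_i)\ge cC_2nu$, while (B.2) gives $m(\epsilon)\ge-4u$. For $C_2$ large, $Z_n>0$ on $[-M_0,\epsilon_+]$. Whatever the sign of $\epsilon_+$, this forces $\hat\epsilon\ge\epsilon_+$. Hence $\hat\Psi_{wt}\ge\psi_n(\epsilon_+)>\Psi+u$.

With (E.3) and (E.5), this proves the first line of part (a) and all of part (b).

### E.4 Change of measure

For $v\in(0,1]$, let $P'$ differ from $P$ only in the first hazard:
$$\alpha_1'=\alpha_1\big[1+\tfrac12g_1\mathbb 1\{\tfrac12\le t\le1,\ w(\tfrac12,a,l)\le v\}\big].$$
Primes denote quantities computed under $P'$. This law satisfies Condition 1 with $2K$ in place of $K$. By (A.2) and Condition 3, for a constant $c_1>0$,
$$\Psi'-\Psi\ge c_1v^\gamma,\qquad \delta'\le\delta+Cv^\gamma .$$
Since $w\le v$ wherever the hazards differ,
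$$\mathrm{KL}(P',P)=\langle wS'\{\alpha'\log(\alpha'/\alpha)-\alpha'+\alpha\}\rangle\le Cv^{1+\gamma}.$$

With $v^{1+\gamma}=1/n$, the divergence between the two sample laws is bounded and the parameters differ by at least $c_1r_n$. Any test between the laws has error probabilities summing to at least $\frac12e^{-n\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). This proves (d).

Next choose $v$ with $c_1v^\gamma=2u$, which is possible for $c_*$ small. Then $\eta\delta'\le r_n+C\eta_0u$. For $\eta_0$ small and $C_*$ large, Theorem 1(b) applies under $P'$ at level $u/2$. It shows that the event $\mathcal A=\{\hat\Psi_{tm}>\Psi+u\}$ has probability at least $1/2$ under $P'$. The data processing inequality gives
$$\tfrac12\log\{1/\Pr(\mathcal A)\}\le n\,\mathrm{KL}(P',P)+\log2 .$$
Therefore, whatever the value of $b$,
$$\Pr(|\hat\Psi_{tm}-\Psi|>u)\ge\exp\{-C(u/r_n)^{1+1/\gamma}\}\qquad(C_*r_n\le u\le c_*). \tag{E.7}$$
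With (E.4), this proves the second line of (a).

### E.5 Mean squared errors

For the TMLE, integrate (E.3) over $u\le2|b|$ and (E.4) beyond that point:
$$E(\hat\Psi_{tm}-\Psi)^2\le Cr_n^2+Cr_n^{1+\gamma}\int_0^{2|b|}u^{-\gamma}\,du\le C\big(r_n^2+n^{-\gamma}|b|^{1-\gamma}\big).$$
Taking $u=C_*r_n$ in (E.7) gives the lower bound $cr_n^2$, which suffices when $|b|<3C_*r_n$. Otherwise, apply the first line of (a) at $u=\min(|b|/3,c_*)$. Since $|b|\le2$, we have $u\asymp|b|$, and the resulting lower bound is $cn^{-\gamma}|b|^{1-\gamma}$.

The other two estimators have errors at most 2. Integrating (E.3) gives the upper bound $Cn^{-\gamma}$, and part (b) at $u=c_*$ gives the matching lower bound. This proves (c) and completes the proof of Theorem 3. ∎

### E.6 Proof of Corollary 1

Take $M_0$ from Section E.3, and let $b_1$ be the plug-in bias of the first-stage fit. Since $b(\cdot)$ is monotone and $b(-M)\le0\le b(M)$, projection onto $[-M,M]$ does not increase $|b(\hat\epsilon)|$. By (C.2) with $\eta=0$, Lemma 4 and (E.1),
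$$\Pr(|b_1|>u)\le C(u/r_n)^{-1-\gamma}\qquad\text{for all }u>0 .$$
Hence $E|b_1|^{1-\gamma}\le Cr_n^{1-\gamma}$.

The first-stage hazards satisfy Condition 1 with $Ke^M$ in place of $K$. Apply Theorem 3(c) conditionally on the first stage and take expectations. The risk is at most a constant times $r_n^2+n^{-\gamma}r_n^{1-\gamma}=2r_n^2$. ∎
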